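# THE LIMIT LAW OF THE HIT POINTS OF HIT-AND-RUN: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Smith and Telgen [1981] states that the hit points of their random method are asymptotically uniform on the boundary of a polytope. This statement is false. We give a short, self-contained proof of the correct limit theorem for bounded, full-dimensional polytopes in dimension at least two. It covers every interior starting point and every symmetric direction distribution not confined to a proper subspace. The limit density is a weighted mean chord length. For directions uniform on the sphere it is strictly concave inside every facet, so it is never uniform. Their stopping rule, which is valid for independent hit points, can also fail for the actual algorithm. From a uniform start it becomes valid when the number of iterations is divided by the spectral gap, provided that the gap is positive.

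## 1. INTRODUCTION

A nonredundant linear constraint can be detected by drawing a line through an interior point of the feasible region and seeing where the line leaves it. The method now called hit-and-run (Boneh and Golan [1979], Smith [1984]) repeats this test, taking each new interior point uniformly from the previous chord. Theorem 1 of Smith and Telgen [1981] asserts that the ends of these chords, the *hit points*, become uniform on the boundary. They infer that facets are hit in proportion to their areas, and go on to derive a stopping rule.

**That theorem is false, so no proof of it as stated can be given.** In a $2\times1$ rectangle with coordinate directions, which is one of their own variants, the forward hit point lies on each side with probability $1/4$ at every iteration. Uniformity would require $1/3$ for a long side and $1/6$ for a short one. We therefore prove the theorem with the correct limit in place of the uniform one. Our only added hypothesis is that the directions span the space, without which no limit density can exist.

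The uniform limit of the *interior* points is known. Smith [1984] treats directions uniform on the sphere, and Berbee et al. [1987] treat coordinate directions as well. Bélisle, Romeijn and Smith [1993] cover general directions, and more general regions and targets, by way of Harris recurrence. Uniform boundary points can be generated by different methods, the shake-and-bake algorithms of Boender et al. [1991]. For spherical directions, our limit density is proportional to the mean chord length studied by Abas [2026], who shows that among convex bodies with $C^1$ boundary it is constant only for balls.

Our proof assumes none of these results and uses no convergence theorem for Markov chains. It rests on Pythagoras' theorem and a linear change of variables, and it handles all direction sets at once. This is the sense in which it is simpler than the route through Harris recurrence. For spherical directions alone, the familiar lower bound on the transition density already gives a short proof of interior convergence.

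The ingredients have precedents. Rudolf and Ullrich [2013] and Kook and Vempala [2026] describe hit-and-run by orthogonal projections. Diaconis, Khare and Saloff-Coste [2010] use iterated projections to prove convergence of Gibbs samplers. The telescoping argument below is classical in the theory of alternating projections (see Halperin [1962]). Waiting until the moves span the space is a device used for coordinate moves by Roberts and Rosenthal [2006].

Section 2 states the algorithm and proves the limit theorem, the failure of uniformity and a corrected stopping rule. Section 3 works out two examples, and Section 4 summarizes the scope of the results.

## 2. THE ALGORITHM AND THE LAW OF ITS HIT POINTS

Let $n\ge2$, and let

$$S=\{x\in\mathbb R^n : a_i^Tx\le b_i,\ i=1,\dots,m\},\qquad \|a_i\|=1, \tag{2.1}$$

be bounded with nonempty interior. (If there are implicit equalities, work in the affine hull.) Write $V$ for the volume of $S$ and $\pi$ for the uniform distribution on $S$. Number the constraints so that the first $\ell$ define the distinct facets, and let $F_1,\dots,F_\ell$ be the relative interiors of those facets. They cover the boundary except for a set of area zero.

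A *direction distribution* is a probability measure $\nu$ on the unit sphere that is invariant under $d\mapsto-d$ and satisfies

$$\nu(W)<1\quad\text{for every proper linear subspace } W. \tag{2.2}$$

We write $E_d$ for the average over $d$ with respect to $\nu$. The algorithm starts at an interior point $X^0$ and repeats the following steps for $k=0,1,\dots$, using fresh randomness each time.

**Step 1:** Draw $D^k$ from $\nu$.

**Step 2:** Find the forward and backward ends $Y_+^k$ and $Y_-^k$ of the chord of $S$ through $X^k$ in direction $D^k$. Facet $i$ is identified if either end lies in $F_i$.

**Step 3:** Draw $X^{k+1}$ uniformly from this chord.

Both spherical and coordinate directions satisfy (2.2). If (2.2) fails for some $W$, the algorithm stays in $X^0+W$, which meets the boundary in a set of area zero.

Let $L(y,d)$ be the length of the chord of $S$ through $y$ parallel to $d$, and put $t^+=\max(t,0)$.

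**THEOREM 1:** For every direction distribution and every interior starting point, the laws of $Y_+^k$ and $Y_-^k$ converge in total variation to the law whose density with respect to surface area is

$$\rho(y)=\frac1V\,E_d\big[(a_i^Td)^+\,L(y,d)\big],\qquad y\in F_i. \tag{2.3}$$

**PROOF:** *(a) If $X^0$ has a density, the law of $X^k$ tends to $\pi$.* We work in $L^2(\pi)$. Let $P_d$ replace a function by its mean on each chord parallel to $d$. By Fubini's theorem, $P_d$ is the orthogonal projection onto the functions constant on these chords. Hence $P=E_dP_d$ is a self-adjoint contraction. If $X^k$ has density $f$ with respect to $\pi$, then $X^{k+1}$ has density $Pf$. Since $\|Pf\|^2\le E_d\|P_df\|^2$, Pythagoras' theorem gives

$$\|f-Pf\|^2\;\le\;E_d\|f-P_df\|^2\;\le\;\|f\|^2-\|Pf\|^2. \tag{2.4}$$

Suppose that $Pf=f$. By (2.4), $f=P_df$ for $\nu$-almost every $d$, and so, by (2.2), for all $d$ in some basis of $\mathbb R^n$. The distributional derivatives of $f$ along this basis vanish on the connected interior of $S$, so $f$ is constant. As $I-P$ is self-adjoint, its range is therefore dense in the functions of mean zero.

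Now put $f=P^kg$ in (2.4) and sum over $k$. The right side telescopes, leaving

$$\sum_{k\ge0}\|P^k(I-P)g\|^2\le\|g\|^2 .$$

Thus $P^kh\to0$ for every $h$ in the range of $I-P$, and hence for every $h$ of mean zero. In particular $P^kf\to1$ for every bounded density $f$. Bounded densities approximate every density in $L^1(\pi)$, where $P$ is also a contraction. So $P^kf\to1$ in $L^1(\pi)$ for every density $f$, which is convergence in total variation.

*(b) The same holds from any interior point.* Write

$$X^j=X^0+t_0D^0+\dots+t_{j-1}D^{j-1}.$$

Given the directions, the step lengths $(t_0,\dots,t_{j-1})$ have a joint density, because each is uniform on an interval given its predecessors. A surjective linear image of a vector with a density has a density. So $X^j$ has a density conditionally on the event $G_j$ that $D^0,\dots,D^{j-1}$ span $\mathbb R^n$. Applying (a) from time $j$ gives

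$$\limsup_{k\to\infty}\ \sup_B\,|\Pr(X^k\in B)-\pi(B)|\le1-\Pr(G_j).$$

By (2.2), whenever the span of the directions drawn so far is proper, some later direction almost surely enlarges it. Hence $\Pr(G_j)\to1$.

*(c) Passage to the boundary.* The point $Y_+^k$ is a fixed measurable function of $(X^k,D^k)$, whose law tends to $\pi\otimes\nu$ in total variation. It remains to find the image of $\pi\otimes\nu$ under this function.

Fix $d$. The forward end of a chord through an interior point can lie in $F_i$ only if $a_i^Td>0$. In that case, the interior points whose forward end is $y\in F_i$ are

$$x=y-td,\qquad 0<t<L(y,d).$$

In these coordinates $dx=(a_i^Td)\,dt\,dy$. Integrating over $t$, dividing by $V$ and averaging over $d$ gives (2.3). By the symmetry of $\nu$, the point $Y_-^k$ has the same law as $Y_+^k$. ■

*Note:* Smith and Telgen argue by reversing paths. In equilibrium, reversal shows that the *joint* law of two successive hit points is symmetric. If there is a conditional density $f$, this says that $\rho(p)f(p,q)=\rho(q)f(q,p)$. Their conclusion $f(p,q)=f(q,p)$ drops the factors $\rho$, and so assumes the uniformity that was to be proved.

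The next result shows that restricting to spherical directions does not rescue uniformity for any polytope. A similar concavity argument, with a farthest point in place of our vertex, appears in Abas [2026, Section 3].

**THEOREM 2:** If $\nu$ is uniform on the sphere, then $\rho$ is continuous and strictly concave on every $F_i$. In particular, the limit law is not uniform on any facet.

**PROOF:** For $y\in F_i$ and $a_i^Td>0$ we have

$$\frac1{L(y,d)}=\max_{j\le\ell,\ j\ne i}\ \frac{-a_j^Td}{b_j-a_j^Ty}.$$

So $L$ is continuous there. Since $L$ is also bounded, $\rho$ is continuous on $F_i$.

Let $y$ be the midpoint of distinct points $y',y''\in F_i$, and let $a_i^Td>0$. The points $z'=y'-L(y',d)d$ and $z''=y''-L(y'',d)d$ are distinct and belong to $S$. Their midpoint belongs to $S$ as well, so

$$2L(y,d)\ge L(y',d)+L(y'',d). \tag{2.5}$$

Equality holds only if $y-L(y,d)d$ is that midpoint.

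Choose a vertex $z$ of $S$ with $a_i^Tz<b_i$, and take $d=(y-z)/\|y-z\|$. Then $y-L(y,d)d=z$, and a vertex is not the midpoint of two distinct points of $S$. So (2.5) is strict for this $d$ and, by continuity, for all nearby directions. Multiplying by $a_i^Td$ and integrating over the hemisphere gives $2\rho(y)>\rho(y')+\rho(y'')$. ■

We turn to stopping rules. The limiting probability that a forward hit identifies facet $i$ is

$$p_i=\int_{F_i}\rho(y)\,dy ,$$

which is positive by (2.2) and symmetry. Choose $r$ so that $p_i\ge1/(r\ell)$ for all $i$, and let $0<\alpha<1$. Let $K$ be the number of iterations needed to identify every facet.

If the forward hit points were independent with density $\rho$, we would have

$$\Pr(K>k)\le\sum_{i=1}^{\ell}(1-p_i)^k\le\ell e^{-k/(r\ell)}\le\alpha\qquad\text{for } k\ge r\ell\ln(\ell/\alpha). \tag{2.6}$$

Up to rounding, this is Theorem 6 of Smith and Telgen, which they derive in that model. The argument is theirs, with $1-t\le e^{-t}$ in place of their approximation for large $r$.

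The actual hit points are dependent, and Section 3 shows that (2.6) can fail for them. The missing factor is the spectral gap

$$\delta=1-\sup\{\langle g,Pg\rangle : \|g\|=1,\ \langle g,1\rangle=0\}.$$

The following bound adapts the standard estimate for a random walk avoiding a set, which goes back to Ajtai, Komlós and Szemerédi [1987].

**THEOREM 3:** Suppose that the law of $X^0$ is within $\varepsilon$ of $\pi$ in total variation. Then

$$\Pr(K>k)\le\varepsilon+\sum_{i=1}^{\ell}(1-\delta p_i)^k . \tag{2.7}$$

If $\delta>0$, the right side is at most $\varepsilon+\alpha$ for $k\ge\delta^{-1}r\ell\ln(\ell/\alpha)$.

**PROOF:** Replacing the initial law by $\pi$ changes any probability by at most $\varepsilon$, so let $X^0$ have law $\pi$. Fix $i$, and let $A_d$ be the union of the chords in direction $d$ whose forward end is not in $F_i$. Then $E_d\,\pi(A_d)=1-p_i$, and $Q_d=1_{A_d}P_d$ is an orthogonal projection. Put $Q=E_dQ_d$. By the Markov property, the first $k$ forward hits all miss $F_i$ with probability $\langle1,Q^k1\rangle\le\|Q\|^k$.

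To bound $\|Q\|$, write a unit vector as $f=c+g$, with $c$ constant and $g$ of mean zero. Set

$$h_d=Q_df,\qquad s=\langle f,Qf\rangle=E_d\|h_d\|^2,\qquad u=E_d\langle1,h_d\rangle .$$

Since $h_d$ vanishes outside $A_d$, the Cauchy–Schwarz inequality gives $u^2\le(1-p_i)s$. We also have $P_dh_d=h_d$, $\langle P_dg,1\rangle=0$ and $E_d\|P_dg\|^2\le(1-\delta)\|g\|^2$. Two more uses of Cauchy–Schwarz, the second with $c^2+\|g\|^2=1$, give

$$\begin{aligned}
s&=cu+E_d\langle P_dg,\,h_d-u\rangle\\
&\le cu+\|g\|\sqrt{(1-\delta)(s-u^2)}\\
&\le\sqrt{u^2+(1-\delta)(s-u^2)}\ \le\ \sqrt{(1-\delta p_i)\,s}.
\end{aligned}$$

Thus $s\le1-\delta p_i$. Since $Q$ is self-adjoint and positive semidefinite, $\|Q\|\le1-\delta p_i$. A union bound over $i$ proves (2.7), and the last assertion follows as in (2.6). ■

*Note:* The gap is positive for both standard versions of the algorithm. Scale $S$ to contain a unit ball, and let $C<\infty$ be the Poincaré constant of $\pi$. Kook and Vempala [2026, Theorem 1.1] prove that $\delta\ge c_0/(n^2C)$ for spherical directions and $\delta\ge c_0/(n^3C)$ for coordinate directions, where $c_0>0$ is universal. None of the proofs above uses these bounds.

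## 3. EXAMPLES

**(a) Hit probabilities need not be proportional to area.** Take $S=[0,2]\times[0,1]$ with $\nu$ uniform on $\{\pm e_1,\pm e_2\}$. The direction alone determines which side contains $Y_+^k$, so each side has probability $1/4$ for every $k$. Table 1 shows that this agrees with (2.3).

| Side | Length | Density (2.3) | Hit probability | Share of the perimeter |
|---|---|---|---|---|
| Long | 2 | 1/8 | 1/4 | 1/3 |
| Short | 1 | 1/4 | 1/4 | 1/6 |

Table 1: Coordinate directions in a rectangle

**(b) No number of iterations depending only on $r$, $\ell$ and $\alpha$ suffices.** Take spherical directions in the rhombus $|x_1|+|x_2|/\eta\le1$, with $X^0$ uniform. By symmetry $p_i=1/4$ for all four sides, so every $r\ge1$ is admissible for every $\eta>0$.

Fix $k$. A chord in direction $d$ has length at most $2\eta/|d_2|$. All hit points of the first $k$ iterations, forward and backward, therefore lie within distance

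$$2\eta\sum_{j<k}\frac1{|D_2^j|}$$

of $X^0$. The sum is almost surely finite, and its law does not depend on $\eta$. The first coordinate of $X^0$ has density $1-|t|$ on $[-1,1]$ for every $\eta$. Hence, with probability tending to one as $\eta\to0$, all these hit points lie on the same side of the line $x_1=0$. Two facets are then missed, so $\Pr(K>k)\to1$.

## 4. CONCLUSION

On a bounded polytope, with symmetric directions that span the space, the hit points converge from every interior start. Their limit is (2.3), and the factor $L(y,d)$ appears because a uniform interior point selects a chord with probability proportional to its length.

A weighted form of uniformity does survive for spherical directions. In equilibrium, giving each hit the weight $1/L$ cancels this factor and leaves the density $E_d(a_i^Td)^+/V$, which is the same on all facets. This is a form of the classical Cauchy–Crofton formula.

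The proof of Theorem 1 gives no rate of convergence. It shows that a long enough initial run meets the hypothesis of Theorem 3 for any $\varepsilon>0$. A numerical stopping rule also needs bounds on the length of that run and on $\delta$, and Example (b) shows that such a rule must take the shape of the region into account.
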